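\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Low-Rank Matrix Discovery:\\ Square-Root Regret and Its Breakdown at Horizon $m^{5/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low-rank matrix discovery, an algorithm labels $T$ distinct entries of a noisy incoherent $m\times m$ matrix and competes with its $T$ largest entries. Xu, Shim, Tewari and Zimmerman gave a Bayesian regret bound of order $m^{1/3}T^{2/3}$. For subpolynomial rank and coherence, we prove the worst-case bound $m^{o(1)}\min\{\sqrt{mT}+T^{4/5},m^{3/2}\}$, with no assumption on the singular values. Up to the factor $m^{o(1)}$, this is minimax optimal for $m\le T\le m^{5/3}$. We also show that the rate really changes at $T=m^{5/3}$. With binary labels and rank $O(\log^2m)$, the regret of every algorithm exceeds $\sqrt{mT}$ by a power of $m$ whenever $T=m^\beta$ and $5/3<\beta<2$. Just above the transition, $T^{4/5}$ is the minimax rate.
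\end{abstract}

\section{Introduction}
Many screening tasks ask for the best pairs of objects, and a pair earns credit only the first time it is tested. Xu et al.~\cite{xu} formalized such tasks as Adaptive Sampling for Discovery (ASD). When the mean responses form an incoherent low-rank $m\times m$ matrix, their Theorem~2 bounds the Bayesian regret of information-directed sampling (IDS) by about $m^{1/3}T^{2/3}$. A count of parameters suggests the rate $\sqrt{mT}$. This paper determines the polynomial horizons at which that rate can be guaranteed.

\paragraph{Low-rank bandits.} Most work on low-rank rewards lets an arm be played repeatedly. The bound $\tilde O(m^{3/2}\sqrt{rT})$ of \cite{lu} is trivial for $T\le m^2$. With entrywise feedback, \cite{jain} obtains a $T^{2/3}$ rate for general rank and a square-root rate for rank one, and \cite{jedra} obtains $\tilde O(m^{3/4}\sqrt T)$ for well-conditioned matrices. Both compare with the best entry of each row.

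Square-root rates with limited repetition are known under cluster structure. The algorithm of \cite{pal} needs clustered rows and a bounded condition number, together with either logarithmically many repetitions or clustered columns. Pair-matching \cite{giraud} forbids repetition and has sharp rates for two communities. We allow no repetition and assume neither clusters nor conditioning. Consequently, the best entries may be determined by a component too weak to be seen by affordable uniform exploration.

\paragraph{Other related literature.} Adaptive matrix completion \cite{ks} charges equally for all queries, whereas discovery forces most queries into an irregular set of good entries. Our upper bound combines several known ideas: successive elimination \cite{even}, thresholded skeleton decompositions \cite{chiu}, barycentric spanners \cite{ak}, the pinning lemma \cite{montanari,rt}, and minimax duality as a way to remove a prior \cite{bubeck}. Our container lemma is in the spirit of \cite{kw}. Finding a hidden subgraph on a vertex sample and then extending it is familiar from planted subgraph search \cite{racz,hmp}, as is counting planted queries in a lower bound.

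Our hard instance is related to Ruzsa--Szemer\'edi graphs \cite{ams} and to the unique disjointness matrix \cite{razborov,fiorini}. Our treatment of adaptive queries resembles Fourier growth bounds for decision trees \cite{tal,ssw}.

\paragraph{Main contributions.} Theorem~\ref{thm:upper} replaces $m^{1/3}T^{2/3}$ by $m^{o(1)}\min\{\sqrt{mT}+T^{4/5},m^{3/2}\}$, for every individual matrix. Theorem~\ref{thm:lower} shows that this is optimal up to and slightly beyond $T=m^{5/3}$, and that square-root regret is impossible in general past that horizon. The results are statistical: the algorithm is finite but does not run in polynomial time.

\section{Formulation}
\paragraph{Notations.} Let $[m]=\{1,\dots,m\}$, with $m\ge8$. Logarithms are natural. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for or hide absolute constants. We identify a set of entries with a bipartite graph on rows and columns, and with its $0/1$ matrix. We write $H$ for entropy and $\mathsf I$ for mutual information.

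\paragraph{Low-rank matrix discovery.} Each entry $e\in[m]^2$ has one label $Y_e=M_e+\xi_e$. The noises are independent and satisfy $\E\exp(t\xi_e)\le\exp(t^2/2)$ for all real $t$. This covers standard Gaussian noise and labels in $[0,1]$. An algorithm knows $m,r,\gamma$ and $T\le m^2$, and adaptively labels distinct entries $e_1,\dots,e_T$. With $M(P)=\sum_{e\in P}M_e$, its regret is
\[
R_T=\max_{|P|=T}M(P)-\sum_{t=1}^TM_{e_t}.
\]
The Bayesian regret $\mathcal{BR}(T)$ is the average of $\E R_T$ over a prior on $M$.

\begin{aspt}[Bounded and incoherent]\label{as}
The matrix $M\in[-1,1]^{m\times m}$ has rank at most $r\in[m]$. In its compact singular value decomposition $M=UDV^\top$, every row of $U$ and $V$ has squared norm at most $\gamma r/m$, where $\gamma\ge1$.
\end{aspt}
Throughout, $\Lambda=\gamma r\log m$. A larger bound on the entries is handled by rescaling the labels.

\paragraph{Compared with the IDS bound.} Assumption~\ref{as} is the incoherence condition in the form used in Remark~1 and the proof of Theorem~2 of \cite{xu}. For bounded entries, that theorem states
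\[
\mathcal{BR}(T)\lesssim\big(r^3\gamma^2H(M)T^2\big)^{1/3},
\]
and their example has $H(M)\lesssim mr\log(mr)$. Our upper bound holds for each $M$, and hence for every prior supported on Assumption~\ref{as}.

\section{Threshold Refinement and Generic Regret Bound}
We first reduce discovery to an estimation problem. Labeling an entry within $O(\delta)$ of the $T$-th largest value costs $O(\delta)$, as does misjudging such an entry. Any other label may cost a constant. The following definition reflects these prices.

\begin{defn}[Learner]
A $(\delta,W)$-learner takes a set $A\subseteq[m]^2$. It requests at most $W/\delta$ labels in $A$, and at most $W$ further labels anywhere. It returns predictions on $A$ which, with probability at least $1-m^{-5}$, are within $\delta$ of $M$ on all but at most $W/\delta$ entries. The set $A$ may depend on earlier labels, and the probability is over the entire run.
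\end{defn}
A request for an entry that is already labeled returns the stored label and uses no step. Algorithm~\ref{alg} applies increasingly accurate learners near the estimated threshold. It stops when further exploration would displace entries that are clearly worth collecting.

\begin{algorithm}[ht]
\caption{Threshold Refinement for Discovery}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} horizon $T$, budget $W\ge1$. Set $f_0\equiv0$ and $\delta_\ell=2^{-\ell}$.
\For{$\ell=0,1,\dots$}
\State Let $P_\ell$ hold $T$ entries with the largest $f_\ell$, and let $\lambda_\ell=\min_{P_\ell}f_\ell$.
\State Let $H_\ell=\{e\in P_\ell:f_\ell(e)\le\lambda_\ell+2\delta_\ell\}$. If $|H_\ell|<8W/\delta_\ell$, set $L=\ell$ and leave the loop.
\State Run a $(\delta_{\ell+1},W)$-learner on $A_{\ell+1}=\{e:|f_\ell(e)-\lambda_\ell|\le10\delta_\ell\}$.
\State On $A_{\ell+1}$, let $f_{\ell+1}$ be its output clipped to $[f_\ell-2\delta_\ell,f_\ell+2\delta_\ell]$. Elsewhere let $f_{\ell+1}=f_\ell$.
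\EndFor
\State Spend the remaining steps on unlabeled entries of $P_L$, in decreasing order of $f_L$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:generic}
If a $(\delta,W)$-learner exists for every $\delta\in[W/T,1]$, then Algorithm~\ref{alg} has $\E R_T\lesssim W\log m$.
\end{lem}

\section{Bounding Regret under the Low-rank Assumption}
\subsection{Upper bound}
The main difficulty is that the learner must work on an arbitrary set $A$.

\begin{prop}\label{prop:learn}
Let Assumption~\ref{as} hold and let $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a $(\delta,C\Lambda m^{3/2})$-learner.
\item[(b)] For each $\eta\in(0,1)$ there is a constant $C'_\eta$ such that, if $m\ge\Lambda^{C'_\eta}$, there is a $(\delta,W)$-learner with $W=m^\eta(m/\delta+\delta^{-4})$.
\end{enumerate}
\end{prop}

In outline, the learner in (b) labels one random block with about $\delta^{-4}$ entries. This fixes coordinates in which any column can be read with about $\delta^{-2}$ labels. Reading a few columns confines the errors of a current predictor to explicit sets, called containers. If a container is small, uniform sampling corrects it. If it is large, the errors assigned to it lie in few rows or few columns. We locate those rows or columns using labels in $A$ alone, and recurse.

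\begin{thm}\label{thm:upper}
For each $\eta\in(0,1)$ there are a constant $C_\eta$ and an algorithm such that, for every $M$ satisfying Assumption~\ref{as},
\[
\E R_T\le(\gamma r\log m)^{C_\eta}\,m^\eta\,\min\big\{\sqrt{mT}+T^{4/5},\ m^{3/2}\big\}.
\]
\end{thm}
\begin{proof}
If $m<\Lambda^{C'_\eta}$, use $R_T\le2m^2$ and enlarge $C_\eta$. Otherwise take $W=m^\eta(\sqrt{mT}+T^{4/5})$. For $\delta\ge W/T$ we have $m/\delta\le\sqrt{mT}$ and $\delta^{-4}\le T^{4/5}$. Proposition~\ref{prop:learn}(b) and Lemma~\ref{lem:generic} give the first bound, and part (a) gives the second. Run the version with the smaller budget.
\end{proof}

When $\gamma r=m^{o(1)}$, this improves on $m^{1/3}T^{2/3}$ by a power of $m$ at every horizon $T=m^\beta$ with $1<\beta\le2$.

\subsection{Lower bounds}
The term $T^{4/5}$ pays for the initial block, which may lie among poor entries. Part (b) of the next theorem shows that it cannot be dropped.

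\begin{thm}\label{thm:lower}
Let $m\ge C$ and $m\le T\le m^2/10^4$, and let the labels be Bernoulli. In each case below, there is a prior supported on Assumption~\ref{as} under which the bound holds for every algorithm.
\begin{enumerate}
\item[(a)] If $\gamma r\ge3$, then $\mathcal{BR}(T)\gtrsim\sqrt{mT}$.
\item[(b)] If $r\ge C\log^2m$ and $T\ge m^{5/3}$, then
\[
\mathcal{BR}(T)\gtrsim\frac1{\log^2m}\min\Big\{T^{4/5},\ \sqrt{mT}\,(m^2/T)^{1/1000}\Big\}.
\]
\end{enumerate}
\end{thm}

In (b), the good entries split into many induced subgraphs, one of which carries a weak rank-one sign pattern. Detecting the pattern requires many four-cycles, and small subsets of that subgraph contain too few. The algorithm must therefore either label many poor entries or miss the pattern. Comparing exponents in the two theorems gives the following.

\begin{cor}
Let $T=\lfloor m^\beta\rfloor$ for fixed $\beta$, and let $3\le\gamma r\le m^{o(1)}$. For $1\le\beta\le5/3$, the minimax regret is $m^{o(1)}\sqrt{mT}$. If also $r\ge C\log^2m$, it exceeds $\sqrt{mT}$ by a power of $m$ for every $\beta\in(5/3,2)$, and it equals $T^{4/5+o(1)}$ for $5/3\le\beta\le5/3+10^{-3}$.
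\end{cor}

\section{Discussion}
Incoherence alone gives square-root regret for matrix discovery up to horizon $m^{5/3}$, and this exponent is sharp for subpolynomial rank. Several questions remain. Our bounds do not match on most of the interval $5/3<\beta<2$. The breakdown is proved for binary labels and polylogarithmic rank, and we do not know whether it occurs at fixed rank or under Gaussian noise of known variance. The upper bound loses a factor $m^\eta$ and has a higher power of $\gamma r$ than the bound in \cite{xu}. It is also open whether IDS, or any polynomial-time algorithm, attains these rates.

\appendix
\section{Proof of Lemma \ref{lem:generic}}
If the loop continues at $\ell$, then $T\ge|H_\ell|\ge8W/\delta_\ell$. Hence the next learner exists, and $L\le\log_2T$. The first $\ell+1$ calls use at most $\sum_{j\le\ell+1}2W/\delta_j\le8W/\delta_\ell\le T$ steps. So the set $X$ labeled during the loop is empty if $L=0$, and otherwise
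\begin{equation}\label{eq:X}
|X|\le4W/\delta_L\le|H_{L-1}|.
\end{equation}
Failures of the learners add $O(1)$ to the expected regret, so assume there are none. Write $f,P,\lambda$ for $f_L,P_L,\lambda_L$.

Clipping gives $\|f_{\ell+1}-f_\ell\|_\infty\le2\delta_\ell$. Every order statistic moves by at most this amount, so $|\lambda-\lambda_\ell|\le4\delta_\ell$. If $e\notin A_{\ell+1}$, then $|f_{\ell+1}(e)-\lambda_{\ell+1}|>8\delta_\ell$. Thus the sets $A_\ell$ decrease, where $A_0=[m]^2$.

Call an entry \emph{faulty} if some learner misses its target accuracy there. If $e\in A_\ell$ was not missed in the first $\ell$ calls, then clipping did not affect it and $|f_\ell(e)-M_e|\le\delta_\ell$. This has two consequences.
\begin{enumerate}
\item[(i)] If such an $e$ also lies in $A_{\ell+1}$, then $|M_e-\lambda|\le15\delta_\ell$.
\item[(ii)] A nonfaulty entry either has $|f(e)-M_e|\le\delta_L$, or lies in $A_\ell\setminus A_{\ell+1}$ for some $\ell<L$. In the latter case $|f(e)-\lambda|>6\delta_\ell\ge12\delta_L$, and $M_e$ is on the same side of $\lambda$ as $f(e)$, at distance more than $\delta_L$.
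\end{enumerate}
Put $\phi(e)=|M_e-\lambda|$ for faulty $e$, and $\phi(e)=0$ otherwise. There are at most $2W/\delta_L$ faulty entries. Applying (i) at the first miss gives $\sum_e\phi(e)\le30WL$.

\emph{Quality of $P$.} By (ii), $M_e-\lambda\le\delta_L+\phi(e)$ for $e\notin P$, and $\lambda-M_e\le\delta_L+\phi(e)$ for $e\in P$. If $e\in P\setminus H_L$ is nonfaulty, then in fact $\lambda-M_e\le-\delta_L$. An optimal set $P^*$ has $|P^*\setminus P|=|P\setminus P^*|$, so
\[
M(P^*)-M(P)\le2\delta_L\big(|H_L|+2W/\delta_L\big)+\sum_e\phi(e)\le20W+30WL.
\]

\emph{Cost of exploration.} There is no such cost if $L=0$. Otherwise the algorithm collects $X\setminus P$ in place of an equally large set $P'\subseteq P$. By \eqref{eq:X} and the bound on order statistics, the lowest $|X|$ entries of $P$ have $f\le\lambda+12\delta_L$. At least $|X\setminus P|$ of them lie outside $X$, so the same bound holds on $P'$. By (ii), $M_e-\lambda\le13\delta_L+\phi(e)$ on $P'$.

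A request inside $A_{\ell+1}$ has $\lambda-M_e\le15\delta_\ell+\phi(e)$ by (i). Every other request has $\lambda-M_e\le5$. Therefore
\[
M(P')-M(X\setminus P)\le13\delta_L|X|+35WL+\sum_e\phi(e)\lesssim WL.
\]
The regret is the sum of the two displayed differences. \qed

\section{Proof of Proposition \ref{prop:learn}}
Fix $\epsilon\in(0,1]$ and let $s=\lceil C_0\Lambda^2/\epsilon^2\rceil$, where $C_0$ is a large absolute constant. The lemmas below assume $s\le m$. Let $\Gamma=(m^{-5}\mathbb Z\cap[-m,m])^r$, so that $|\Gamma|\le m^{7r}$. A \emph{grid matrix} has entries $\langle x_i,y_j\rangle$ with $x_i,y_j\in\Gamma$.

We use the spanner property \cite{ak}: every finite family in $\R^d$ has at most $d$ members that express all members with coefficients in $[-1,1]$. To see this, take a basis of the span with maximal volume and apply Cramer's rule. In particular, $M$ has a factorization with all factor entries in $[-1,1]$. Rounding it gives a grid matrix $M^\circ$ with $\|M^\circ-M\|_F\le1$.

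\subsection{Denoising and uniform sampling}
A set of entries is \emph{$s$-sparse} if it has at most $s(|I|+|J|)$ entries in every rectangle $I\times J$.

\begin{lem}\label{lem:denoise}
There is a grid-matrix estimator $\widetilde M$ with the following property under any adaptive sampling rule. With probability at least $1-m^{-10}$, at all times, the labeled entries with $|\widetilde M_e-M_e|>\epsilon/2$ form an $s$-sparse set.
\end{lem}
\begin{proof}
Fix nonempty $I,J$ and a grid matrix $M'$, and put $z=20r(|I|+|J|)\log m$. All sums are over the entries of $I\times J$ labeled so far. Let $v=\sum(M'_e-M_e)^2$ and $S=\sum\xi_e(M'_e-M_e)$. Both processes $\exp(\pm S/2-v/8)$ are supermartingales. So $|S|\le v/4+2z$ at all times, except with probability $2e^{-z}$.

For $|I|+|J|=a$ there are at most $(2m)^am^{7ra}$ choices of $I$, $J$ and the restriction of $M'$. By a union bound, with probability at least $1-m^{-10}$ all choices satisfy
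\[
v/2-4z\le\sum(Y_e-M'_e)^2-\sum\xi_e^2\le3v/2+4z.
\]
Let $\widetilde M$ be a grid matrix whose squared loss on every rectangle is within $9z$ of the least loss of any grid matrix on that rectangle. Take $\widetilde M=0$ if there is none. On the event above, $M^\circ$ qualifies. Comparing $\widetilde M$ with $M^\circ$ then gives $v\le36z$ for $M'=\widetilde M$ on every rectangle, which implies the claim.
\end{proof}

\begin{lem}\label{lem:uniform}
Let $G\subseteq[m]^2$ and $B\ge16ms$. After at most $17ms|G|/B$ uniformly sampled requests in $G$, at most $B$ entries of $G$ have $|\widetilde M_e-M_e|>\epsilon/2$. This holds on the event of Lemma~\ref{lem:denoise}, outside a further event of probability $m^{-10}$.
\end{lem}
\begin{proof}
There is nothing to do if $|G|\le B$. Otherwise sample $\lceil16ms|G|/B\rceil$ entries without replacement. By Chernoff's bound, a fixed grid matrix with more than $B$ errors in $G$ has more than $8ms$ errors in the sample, except with probability $e^{-2ms}$. There are at most $e^{ms}$ grid matrices, and $\widetilde M$ has at most $2ms$ errors in the sample.
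\end{proof}

For part (a), take $\epsilon=\delta$, $G=A$ and $B=16m^{3/2}\sqrt s$. Both the requests and the errors number $O(\Lambda m^{3/2}/\delta)$. If $s>m$, then $B>m^2$ and no request is needed.

\subsection{Row and column signatures}
Draw uniform $s$-subsets $I_0$ of rows and $J_0$ of columns, independently of everything else, and request $I_0\times J_0$.

\begin{lem}\label{lem:sign}
One can define signatures $x_i,y_j\in\Gamma$, for $i\notin I_0$ and $j\notin J_0$, with these properties. Given the labels of $I_0\times J_0$, the vector $x_i$ depends only on $Y_{i,J_0}$, and $y_j$ depends only on $Y_{I_0,j}$. With probability at least $1-m^{-10}$, all the numbers $Z_{ij}=\langle x_i,y_j\rangle$ satisfy $|Z_{ij}-M_{ij}|\le\epsilon/2$.
\end{lem}
\begin{proof}
We use two standard bounds. First, draw positive semidefinite $d\times d$ matrices of norm at most $b$ without replacement from a finite family. If their expected sum has least eigenvalue $\mu$, their sum has least eigenvalue at least $\mu/2$, except with probability $de^{-\mu/(8b)}$ \cite[Theorem 2.2]{tropp}. Second, the $s\times s$ noise block $E=\xi_{I_0,J_0}$ has operator norm at most $\tau=C\sqrt s$, except with probability $2e^{-s}$ \cite[Theorem 4.4.5]{vershynin}.

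The first bound gives $U_{I_0}^\top U_{I_0}\succeq\frac s{2m}\mathrm{Id}$, and likewise for $V_{J_0}$. Put $a_i=U_{I_0}(U_{I_0}^\top U_{I_0})^{-1}U_{i,:}^\top$, and define $b_j$ from $V$ in the same way. With $X=M_{I_0,J_0}$,
\[
\|a_i\|^2,\|b_j\|^2\le2\gamma r/s,\qquad M_{i,J_0}=a_i^\top X,\qquad M_{I_0,j}=Xb_j,\qquad M_{ij}=a_i^\top Xb_j.
\]
Let $P\Sigma Q^\top$ be the part of the singular value decomposition of $X+E$ with singular values above $\tau$. It has rank at most $r$, and $\|P\Sigma Q^\top-X\|\le2\tau$. Define
\begin{align*}
\bar x_i&=\Sigma^{-1/2}Q^\top Y_{i,J_0}^\top=\Sigma^{1/2}P^\top a_i+\Sigma^{-1/2}g_i,& g_i&=Q^\top(\xi_{i,J_0}^\top-E^\top a_i),\\
\bar y_j&=\Sigma^{-1/2}P^\top Y_{I_0,j}=\Sigma^{1/2}Q^\top b_j+\Sigma^{-1/2}h_j,& h_j&=P^\top(\xi_{I_0,j}-Eb_j).
\end{align*}
Given $I_0,J_0$, the noises $\xi_{i,J_0}$ and $\xi_{I_0,j}$ are independent of $P,Q$. Sub-Gaussian tail bounds in at most $r$ coordinates give $\|g_i\|,\|h_j\|\lesssim\sqrt\Lambda$ for all $i,j$, except with probability $m^{-11}$. Expanding the inner product,
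\[
|\langle\bar x_i,\bar y_j\rangle-M_{ij}|\le2\tau\|a_i\|\|b_j\|+\|a_i\|\|h_j\|+\|g_i\|\|b_j\|+\frac{\|g_i\|\|h_j\|}\tau\lesssim\frac\Lambda{\sqrt s}.
\]
This is at most $\epsilon/4$ when $C_0$ is large. Since $\|\Sigma\|\le s+\tau$, both vectors have norm at most $C\sqrt\Lambda\le m/2$. Pad them to dimension $r$ and round them to the nearest points of $\Gamma$. This changes the inner product by less than $\epsilon/4$. On the failure event, discard any coordinates beyond the first $r$.
\end{proof}

\paragraph{Conventions for part (b).} Remove from $A$ the at most $2ms$ entries in rows $I_0$ or columns $J_0$, and count them as errors. We now estimate $Z$. Given predictions $f$, a \emph{$\theta$-error} is an entry of $A$ with $|f(e)-Z_e|>\theta$. We work on the events of Lemmas~\ref{lem:denoise} and~\ref{lem:sign}, so the labeled $\epsilon$-errors of $\widetilde M$ are always $s$-sparse.

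All later probabilities concern fresh coins, with the whole table $Y$ and all earlier coins fixed. The failure events are combined by a union bound. Every bound on the number of requests is enforced on all runs.

Put $F=m^{\eta/14}$. Write $a\lesssim_*b$ if $a\le\Lambda^{c}b$ for some $c$ depending only on $\eta$. By choosing $C'_\eta$ large, we may assume that each of the finitely many factors $\lesssim_*1$ below is at most $F$.

In the next two lemmas, $A$ lies in a known $m_1\times m_2$ rectangle. We are given $f$, $\theta\ge\epsilon$ and $B\in[F^3ms,m^2]$, and $f$ has at most $B$ $\theta$-errors. An $(r+1)^2\theta$-error is called \emph{large}.

\subsection{Containers}
\begin{lem}\label{lem:container}
With $\lesssim_*m$ unrestricted requests, one can output $\lesssim\log^3m$ triples $(G,k,k')$, where $G\subseteq A$, $k,k'\ge1$ and $|G|\le Fkk'B$. With probability at least $1-m^{-10}$, each triple can be assigned a row set $I$ and a column set $J$, unknown to the algorithm, such that
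\[
|I|\le Fm_1/k,\qquad|J|\le Fm_2/k',
\]
and every large error lies in $G\cap(I\times J)$ for some triple.
\end{lem}
\begin{proof}
\emph{A finite game.} Let $\Omega\subseteq\Gamma^{m_1}\times\Gamma^{m_2}$ be the set of signature assignments under which $f$ has at most $B$ $\theta$-errors. Let $n=\lceil7rm^2\log m/B\rceil$, and let $K$ be the least power of two above $m^3$. An opponent picks an element of $\Omega$. The player reads at most $n$ column signatures. It then outputs lists $x_i^1,\dots,x_i^K$ and $y_j^1,\dots,y_j^K$ in $\Gamma$, for all rows and columns.

Say that $x$ is \emph{covered} by $x^1,\dots,x^k$ if $x=\sum_a\alpha_ax^a$ with $\sum_a\alpha_a=1$ and $\sum_a|\alpha_a|\le r+1$. The \emph{level} of row $i$ is the least power of two $k\le K$ such that $x_i^1,\dots,x_i^k$ cover $x_i$. Let $I_k$ be the rows of level $k$, and define $J_{k'}$ likewise. Put
\[
G_{k,k'}=\big\{(i,j)\in A:|\langle x_i^a,y_j^b\rangle-f(i,j)|>\theta\text{ for some }a\le k,\ b\le k'\big\}.
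\]
The player wins if every row and column has a level and, for all powers of two $k,k'\le K$,
\[
|I_k|\le Fm_1/k,\qquad|J_{k'}|\le Fm_2/k',\qquad|G_{k,k'}|\le Fkk'B.
\]
A win gives the conclusion. Indeed, for $i\in I_k$ and $j\in J_{k'}$,
\[
Z_{ij}-f(i,j)=\sum_{a\le k,\,b\le k'}\alpha_a\alpha'_b\big(\langle x_i^a,y_j^b\rangle-f(i,j)\big),
\]
so every large error in $I_k\times J_{k'}$ belongs to $G_{k,k'}$.

\emph{Winning against a prior.} Fix any prior on $\Omega$. Draw $t$ uniformly from $\{0,\dots,n-1\}$, and read $t$ independent uniform columns. Let $\mathcal O$ consist of $t$, these columns and their signatures. For a fixed row, the chain rule bounds the total information about $x_i$ in $n$ successive reads by $\log|\Gamma|$. Averaging over $t$ and summing over rows gives the pinning inequality
\[
\sum_{i,j}\mathsf I(x_i;y_j\mid\mathcal O)\le\frac{m_1m_2\log|\Gamma|}n\le B.
\]
Draw all list members independently from the corresponding posterior marginals.

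For laws $\mu,\nu$ we have $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$. Hence $\nu(\mathcal E)\le2\mu(\mathcal E)+2\mathrm{KL}(\mu\|\nu)$ for every event $\mathcal E$. Apply this to the posterior law of $(x_i,y_j)$ and the product of its marginals, and sum over $A$. This gives
\[
\E|G_{k,k'}|\le kk'(2B+2B).
\]
Next apply the spanner property to the vectors $(x,1)$. Among any $k+1$ vectors, at most $r+1$ are not covered by the others. By exchangeability, $x_i^1,\dots,x_i^k$ fail to cover $x_i$ with probability at most $(r+1)/(k+1)$. Thus $\E|I_k|\le2(r+1)m_1/k$, and similarly for columns. Some row or column has no level with probability at most $2(r+1)/m^2$. Markov's inequality over the $O(\log^2m)$ size conditions shows that the player wins with probability at least $1/2$.

\emph{Removing the prior.} Both sides have finitely many pure strategies. By the minimax theorem, one randomized strategy wins with probability at least $1/2$ against every element of $\Omega$. Run it $\lceil20\log m\rceil$ times, and output all triples that obey the bound on $|G|$. Each read takes $s$ requests, and $ns\log m\lesssim_*m$.
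\end{proof}

\subsection{Locating concentrated errors}
\begin{lem}\label{lem:locate}
Let $(G,k,k')$ and the unknown sets $I,J$ obey the size bounds in Lemma~\ref{lem:container}, and suppose $\max\{k,k'\}\ge F^5$. With at most $F^9ms$ requests in $G$, one can select at most $m_1/F$ rows and at most $m_2/F$ columns. With probability at least $1-m^{-10}$, all but $O(B/F^2)$ large errors in $G\cap(I\times J)$ lie in a selected row or column.
\end{lem}
\begin{proof}
By symmetry assume $k\ge F^5$. Select the columns whose degree in $G$ exceeds $F^2kk'B/m_2$. There are at most $m_2/F$ of them. Delete their entries from $G$. Let $\mathcal B$ be the set of all $\theta$-errors, and let $N$ be the set of remaining large errors in $G\cap(I\times J)$. Write $N(I',J')=|N\cap(I'\times J')|$.

\emph{Screening.} To screen a set $Q\subseteq G$, request it, recompute $\widetilde M$, and flag each $e\in Q$ with $|\widetilde M_e-f(e)|>2\theta$. Outside one $s$-sparse set, every flagged entry is in $\mathcal B$, and every entry of $N\cap Q$ is flagged. Repeatedly delete a vertex with fewer than $4s$ remaining flagged entries, and let $K$ be the surviving vertices.

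There are at least $2s|K|$ flagged entries inside $K$, and at most $s|K|$ of them are outside $\mathcal B$. So
\begin{equation}\label{eq:core}
|K|\le|\mathcal B\cap Q|/s.
\end{equation}
Charge each deleted flagged entry to the endpoint deleted first. This shows that
\begin{equation}\label{eq:miss}
\text{the entries of $N\cap Q$ with an endpoint outside $K$ form a $5s$-sparse set.}
\end{equation}

\emph{One trial.} Form $S_1$ by keeping each row independently with probability $p_1$, and $S_2$ by keeping each column independently with probability $p_2$, where
\[
p_1=\frac{F^3sm_2}{k'B}\le1,\qquad p_2=\frac{F^3sm_1}{kB}\le1.
\]
Screen $Q_1=G\cap(S_1\times S_2)$, and let $K_1\subseteq S_2$ be the surviving columns. Then screen $Q_2=G\cap([m]\times K_1)$, and let $K_2$ be the surviving rows.

With probability at least $1/2$, the following hold together. By Markov's inequality, each of
\[
|Q_1|,\quad|\mathcal B\cap(S_1\times S_2)|,\quad|\mathcal B\cap([m]\times S_2)|,\quad|I\cap S_1|,\quad|J\cap S_2|
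\]
is at most $12$ times its mean. By Chernoff's bound, with total failure probability at most $2me^{-s/4}$, all $i,j$ satisfy
\begin{equation}\label{eq:deg}
N(S_1,j)\ge\tfrac12p_1N(I,j)-s,\qquad N(i,S_2)\ge\tfrac12p_2N(i,J)-s.
\end{equation}
Call such a trial good. In a good trial, \eqref{eq:core} gives
\begin{equation}\label{eq:caps}
|Q_1|\le12F^4ms,\qquad|Q_2|\le\frac{12p_1p_2B}s\cdot\frac{F^2kk'B}{m_2}\le12F^8ms,\qquad|K_2|\le\frac{12p_2B}s\le\frac{12m_1}{F^2}.
\end{equation}
Sum the first inequality in \eqref{eq:deg} over $(J\cap S_2)\setminus K_1$, and use \eqref{eq:miss} for $Q_1$:
\[
N(I,S_2\setminus K_1)\lesssim\frac s{p_1}\big(|I\cap S_1|+|J\cap S_2|\big)\lesssim s|I|+\frac{sp_2|J|}{p_1}.
\]
By \eqref{eq:miss} for $Q_2$, we also have $N(I\setminus K_2,K_1)\le5s(|I|+|J\cap S_2|)$. Now sum the second inequality in \eqref{eq:deg} over $I\setminus K_2$:
\[
N(I\setminus K_2,J)\lesssim\frac{s|I|}{p_2}+\frac{s|J|}{p_1}\le\frac{2B}{F^2}.
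\]
Run $\lceil20\log m\rceil$ trials, abandoning any trial that would violate a final bound in \eqref{eq:caps}. Select the union of the resulting sets $K_2$. It has at most $m_1/F$ rows, and some trial is good with the required probability.
\end{proof}

\subsection{The recursion}
We prove the following by induction on $a\le\lceil28/\eta\rceil$. Suppose $A$ lies in a known rectangle of area at most $F^a$. Then a procedure makes $\lesssim_*F^{13}ms$ requests in $A$ and $\lesssim_*m$ unrestricted requests, and returns predictions with at most $B_a$ $\theta_a$-errors. Here $B_a\lesssim_*F^3ms$ and $\theta_a\lesssim_*\epsilon$. The procedure invokes Lemmas~\ref{lem:uniform}, \ref{lem:container} and~\ref{lem:locate} $\lesssim_*1$ times, and its guarantee holds if none of them fails.

For $a=0$ take $B_0=F^3ms$ and $\theta_0=\epsilon$. For $a\ge1$, let $h\lesssim\log^3m$ bound the number of triples, and set $B_a=4hB_{a-1}$. Start with $f=0$, $B=m^2$ and $\theta=\theta_{a-1}$. While $B>B_a$, obtain the triples of Lemma~\ref{lem:container} and treat each as follows.
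\begin{itemize}
\item If $k,k'<F^5$, then $|G|\le F^{11}B$. Lemma~\ref{lem:uniform} predicts $G$ with at most $B/F^2$ $\epsilon$-errors, using at most $17F^{13}ms$ requests.
\item Otherwise apply Lemma~\ref{lem:locate}. The selected rows form a strip of area at most $F^{a-1}$, and so do the selected columns. Predict the part of $A$ in each strip by the induction hypothesis.
\end{itemize}
After all triples are treated, overwrite $f$ wherever a new prediction exists, breaking conflicts arbitrarily. Each $(r+1)^2\theta$-error is now either a wrong new prediction or an old large error missed by Lemma~\ref{lem:locate}. Their number is at most
\[
h\big(CB/F^2+2B_{a-1}\big)\le\frac B{2F}+\frac{B_a}2\le\max\{B/F,B_a\}.
\]
Replace $B$ by this maximum and $\theta$ by $(r+1)^2\theta$. The loop ends within $\lceil28/\eta\rceil$ rounds. The number of rounds and the recursion depth are both bounded in terms of $\eta$, so all the claimed bounds follow.

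Finally apply this to the whole matrix, with $a=\lceil28/\eta\rceil$. Choose $\epsilon=\delta/\Lambda^c$, with $c=c(\eta)$ large enough that $\theta_a+\epsilon/2\le\delta$. Then $s\lesssim_*\delta^{-2}$. The requests in $A$ and the errors each number at most $F^{14}m/\delta^2\le W/\delta$. The other requests, including the $s^2$ in $I_0\times J_0$, number at most $F(m+\delta^{-4})\le W$. The total failure probability is at most $m^{-5}$. If this choice gives $s>m$, then $W/\delta\ge ms>m^2$ and any output will do. \qed

\section{Proof of Theorem \ref{thm:lower}}
Since the prior is fixed, it suffices to consider deterministic algorithms.

\subsection{The square-root bound}
We adapt the usual multi-armed argument \cite{ls}. Form $g=\lceil T/m\rceil\le2T/m$ disjoint groups of $h=\lfloor m/g\rfloor\ge64$ rows. Choose one special row uniformly and independently in each group. Special rows have all means $1/2+\epsilon$, where $\epsilon=\sqrt{h/m}/32\gtrsim\sqrt{m/T}$. All other means are $1/2$. This matrix has rank one, and the squared coordinates of its singular vectors are at most $3/m$.

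Fix a group and the special rows of the other groups. Let $N_i\le m$ count the labels in row $i$ among the first $8m$ labels of this group. Let $\E_i$ refer to special row $i$, and $\E_0$ to no special row in the group. The two laws, stopped after these labels, have divergence at most $4\epsilon^2\E_0N_i$. Pinsker's inequality gives $\E_iN_i\le\E_0N_i+m\sqrt{2\epsilon^2\E_0N_i}$. The average over $i$ is at most $8m/h+4m\epsilon\sqrt{m/h}\le m/4$.

At most $T/(8m)$ groups receive more than $8m$ labels, and each has only $m$ special entries. So the expected number of special entries collected is at most $gm/4+T/8\le5T/8$. The regret is at least $3T\epsilon/8$, which proves (a).

\subsection{The hard instance for long horizons}
Let $\rho=7^{-2}(6/7)^6$, so that $4.816<\log(1/\rho)<4.817$. Let $k\ge1$ be the largest integer with $m^2\rho^k\ge64T$, and let $d=7k$. Then $\rho^k\asymp T/m^2$, and $7^d\le m^{0.95}$ because $T\ge m^{5/3}$.

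Give each \emph{type} $x\in[7]^d$ to $w=\lfloor m/(2\cdot7^d)\rfloor$ indices, using the same assignment for rows and columns. Between $m/4$ and $m/2$ indices have types. The others are \emph{padding}. Let $a(x,y)$ count the coordinates where $x$ and $y$ agree. Define
\[
M^0_{ij}=\frac12-\frac{(a(x,y)-k)^2}{4d^2}\quad\text{if $i,j$ have types $x,y$},\qquad M^0_{ij}=\frac14\quad\text{otherwise}.
\]
Let $A$ be the set of typed pairs with $a(x,y)=k$. Then $M^0=1/2$ on $A$, and $1/4\le M^0\le1/2-1/(4d^2)$ elsewhere.

A \emph{pattern} $S$ specifies $k$ coordinates and a symbol in each. Let $I_S$ be the $v=w7^{6k}$ typed indices that match it, and let $N_S=A\cap(I_S\times I_S)$. A pair in $I_S\times I_S$ belongs to $N_S$ exactly when its types differ in all $6k$ other coordinates. The sets $N_S$ partition $A$, and $|N_S|=(w7^d)^2\rho^k\ge4T$. Since $k$ is the mode of $\mathrm{Bin}(7k,1/7)$, the number of patterns is
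\[
K=\binom{7k}k7^k\ge\frac{\rho^{-k}}{7k+1}.
\]
Choose $S$ uniformly, and let $\bar I_S$ be $I_S$ together with the padding. Let $\sigma,\sigma'\in\R^m$ have independent uniform signs on $\bar I_S$ and vanish elsewhere. For a small absolute constant $\kappa$, set
\[
M=M^0+\epsilon\sigma\sigma'^\top,\qquad\epsilon=\frac\kappa{\sqrt\zeta\log m},\qquad\zeta=\max\Big\{T^{2/5},\ \frac Tm\Big(\frac T{m^2}\Big)^{1/500}\Big\}.
\]
For large $m$ we have $\epsilon\le1/(4d^2)$, so all means lie in $[0,1]$.

Call the signs \emph{typical} if both sign vectors have average in $[-1/2,1/2]$ on the padding, and $\sigma_i\sigma'_j=1$ on at least $T$ entries of $N_S$. These products are pairwise independent. By Chebyshev's inequality, the signs are typical with probability at least $0.9$ for large $m$.

Typical signs give Assumption~\ref{as}. Let $\mathcal V\subset\R^m$ be spanned by the indicator of the padding and by all functions of at most two type coordinates, extended by zero to the padding. It contains the columns of $M^0$ and has dimension $r_0\le1+49d^2$. By symmetry, the diagonal of its orthogonal projector $\Pi$ is constant on the typed indices and constant on the padding. Hence this diagonal is at most $4r_0/m$.

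Each coordinate of $\sigma-\Pi\sigma$ is therefore at most $3\sqrt{r_0}$ in absolute value. The padding alone contributes at least $3m/8$ to its squared norm. So the projector onto $\mathcal V+\R\sigma$ has diagonal at most $28r_0/m$. This space contains the column space of $M$, and the same argument applies to the row space. Thus Assumption~\ref{as} holds once $r\ge28r_0$.

\subsection{Counting four-cycles}
For a set $Q$ of entries, let $\|Q\|_4=(\operatorname{tr}(QQ^\top)^2)^{1/4}$ be its Schatten $4$-norm.

\begin{lem}\label{lem:cycles}
Every $Q\subseteq N_S$ satisfies $\|Q\|_4^4\le|Q|^{11/6}v^{1/3}e^{-k}$.
\end{lem}
\begin{proof}
For $a,b\ge0$ we have
\[
ab+a\log a+b\log b\ge2a+2b-3.
\]
Indeed, the difference is minimized over $b$ at $b=e^{1-a}$, where it equals $a\log a-2a+3-e^{1-a}$. This function is convex, and it vanishes together with its derivative at $a=1$.

Let $X,X'$ take values in $[7]$, with $X\ne X'$ always and with marginals $p,p'$. Data processing gives $\mathsf I(X;X')\ge-\log(1-\langle p,p'\rangle)\ge\langle p,p'\rangle$. Average the inequality above over the seven pairs $(a,b)=(7p_z,7p'_z)$. This gives $7\langle p,p'\rangle\ge1-2\log7+H(X)+H(X')$, and hence
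\[
6\,\mathsf I(X;X')\ge1-2\log7+H(X,X').
\]
Now let $(i,j)$ have any law on $N_S$. Let $X,X'\in[7]^{6k}$ be their types outside the pattern. The chain rule gives $\mathsf I(X;X')\ge\sum_l\mathsf I(X_l;X'_l\mid X_{<l},X'_{<l})$. Apply the last display conditionally in each coordinate, and use $H(X,X')\ge H(i,j)-2\log w$. We obtain
\begin{equation}\label{eq:info}
6\,\mathsf I(i;j)\ge6k-2\log v+H(i,j).
\end{equation}
For nonempty $Q$, draw $(i,j,i',j')$ uniformly from the $\|Q\|_4^4$ tuples with $\{i,i'\}\times\{j,j'\}\subseteq Q$. Its four row--column pairs have the same law, with entropy $h\le\log|Q|$. By \eqref{eq:info},
\[
\log\|Q\|_4^4=2h-\mathsf I\big((i,j);(i',j')\big)\le2h-\mathsf I(i;j')\le\tfrac{11}6h+\tfrac13\log v-k.\qedhere
\]
\end{proof}

Put $n=10T/K\le T/2$ and $D=T/m$. Then $n\lesssim kD^2$ and $v\lesssim D(7\rho)^{-k}\le De^{2.871k}$. So every $Q\subseteq N_S$ with $|Q|\le n$ has
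\[
\|Q\|_4^4\lesssim k^2D^4e^{-0.043k}\lesssim D^4\rho^{4k/500}\lesssim\zeta^4.
\]
Any set of at most $\zeta^2$ entries has Schatten $4$-norm at most $\zeta$. By the triangle inequality, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:four}
\|Q\|_4\le C_1\zeta\quad\text{whenever }|Q\cap N_S|\le n\text{ and }|Q\setminus N_S|\le\zeta^2.
\end{equation}
Call a set of entries \emph{even} if all its vertex degrees are even. Such a set is an edge-disjoint union of cycles. For $a\ge2$, the number of $2a$-cycles in $Q$ is at most $\operatorname{tr}(QQ^\top)^a\le\|Q\|_4^{2a}$. For $Q$ as in \eqref{eq:four} and $z=1/(2C_1\zeta)$, it follows that
\begin{equation}\label{eq:even}
\sum_{G\subseteq Q\text{ even}}z^{|G|}\le\prod_{\text{cycles }G\subseteq Q}(1+z^{|G|})\le\exp\Big(\sum_{a\ge2}4^{-a}\Big)\le2.
\end{equation}

\subsection{Adaptive queries}
The next lemma shows that adaptivity costs only a logarithmic factor per degree in a likelihood expansion.

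\begin{lem}\label{lem:adaptive}
Let $\chi_1,\dots,\chi_N$, with $N\ge3$, be independent, centered and bounded by $4$ in absolute value. Reveal distinct variables adaptively, and let $Q_t$ index those revealed by time $t$. For a fixed family $\mathcal H$ of $\ell$-subsets of $[N]$, put
\[
n_t(\mathcal H)=|\{G\in\mathcal H:G\subseteq Q_t\}|,\qquad S_t(\mathcal H)=\sum_{G\in\mathcal H,\,G\subseteq Q_t}\ \prod_{e\in G}\chi_e.
\]
Let $\Phi(\mathcal H)=\max_t|S_t|/\sqrt{n_t}$, with $0/0=0$. Then $\|\Phi(\mathcal H)\|_{L^q}\le(24q)^\ell$ for $q=\log_2(N+1)$.
\end{lem}
\begin{proof}
We use the Burkholder--Doob inequality \cite{burkholder}: for $q\ge2$, the maximal function of a martingale starting at zero has $L^q$ norm at most $q$ times that of its square function.

The case $\ell=0$ is immediate. For $\ell\ge1$, put $\mathcal H_e=\{G\setminus\{e\}:e\in G\in\mathcal H\}$. If $e_t$ is revealed at time $t$, then
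\[
S_t-S_{t-1}=\chi_{e_t}S_{t-1}(\mathcal H_{e_t}),\qquad n_t-n_{t-1}=n_{t-1}(\mathcal H_{e_t}).
\]
So $S_t$ is a martingale and $n_t$ is predictable. For $b\in\{1,2,4,\dots,2^N\}$, stop just before $n_t$ exceeds $b$. The stopped square function is at most $4\sqrt b\max_e\Phi(\mathcal H_e)$. By induction and $N^{1/q}\le2$,
\[
\Big\|\max_{t:\,n_t\le b}|S_t|/\sqrt b\Big\|_{L^q}\le8q(24q)^{\ell-1}.
\]
Every positive $n_t$ lies in $(b/2,b]$ for one of these $N+1$ values. Passing to $\Phi(\mathcal H)$ therefore costs a factor $\sqrt2(N+1)^{1/q}\le3$.
\end{proof}

\subsection{Completing the proof}
Fix $S$. Let $\PP_0$ be the law under $M^0$, and $\PP_S$ the law under $M$ averaged over the signs. Stop the algorithm just before it would exceed $n$ labels in $N_S$ or $\zeta^2$ labels outside $A$. Let $\mathcal E_S$ be the event that it stops for the first reason. Since the sets $N_S$ are disjoint,
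\[
\frac1K\sum_S\PP_0(\mathcal E_S)\le\frac T{Kn}=0.1.
\]
Let $Q$ be the entries of $\bar I_S\times\bar I_S$ labeled in the stopped run. This rectangle meets $A$ exactly in $N_S$, so \eqref{eq:four} applies to $Q$.

Under $\PP_0$, the variables $\chi_e=(Y_e-M^0_e)/(M^0_e(1-M^0_e))$ are independent, centered and bounded by $4$ in absolute value. Because the labels are Bernoulli, the likelihood ratio of the stopped run is
\[
\mathcal L=\E_{\sigma,\sigma'}\prod_{(i,j)\in Q}(1+\epsilon\sigma_i\sigma'_j\chi_{ij})=\sum_{G\subseteq Q\text{ even}}\epsilon^{|G|}\prod_{e\in G}\chi_e.
\]
By \eqref{eq:even}, $Q$ always has at most $2(2C_1\zeta)^\ell$ even subsets of size $\ell$. Apply Lemma~\ref{lem:adaptive} with $N=m^2$ to the even $\ell$-subsets of $\bar I_S\times\bar I_S$. For small enough $\kappa$,
\[
\E_0|\mathcal L-1|\le\sqrt2\sum_{\ell\ge4}\big(24q\epsilon\sqrt{2C_1\zeta}\big)^\ell\le0.1.
\]
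The event $\mathcal E_S$ is determined by the stopped run, so $K^{-1}\sum_S\PP_S(\mathcal E_S)\le0.2$. With probability at least $0.7$, the signs are typical and $\mathcal E_S$ does not occur. Take as the prior the law of $M$ conditioned on typical signs. This conditioning can only increase that probability.

For typical signs, the best $T$ entries all have the maximal mean $1/2+\epsilon$. Each label outside $A$ loses at least $1/(4d^2)$, and each label outside $N_S$ loses at least $\epsilon$. If $\mathcal E_S$ does not occur, the full run has either more than $\zeta^2$ labels outside $A$, or at most $n\le T/2$ labels in $N_S$. Since $\zeta^{5/2}\ge T$,
\[
\mathcal{BR}(T)\ge0.7\min\Big\{\frac{\zeta^2}{4d^2},\frac{T\epsilon}2\Big\}\gtrsim\frac T{\sqrt\zeta\log^2m}.
\]
Substituting the value of $\zeta$ proves (b). \qed

\end{document}
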